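# A Short Proof of the Beacon-Cover Theorem for Fixed-Threshold Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Beacon services report whether an allele occurs in a private genomic dataset, and their answers can reveal who belongs to it. Venkatesaramani, Wan, Malin, and Vorobeychik proved that flipping one positive answer per member, at an allele that the member carries, defeats a fixed-threshold likelihood ratio attack on a batch of queries. Their theorem assumes minor allele frequencies below $1/2$ and a sequencing error below both $1/4$ and an explicit bound. We prove it by multiplying one elementary estimate per allele, with no auxiliary lemma. The proof also relaxes the explicit bound, replacing a factor that can be exponentially small in the number of members by one greater than $1/4$. Under the same assumptions, we recover the logarithmic greedy approximation for feasible instances, with a necessary correction: members who are already protected must be left out of the covering problem.

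## 1 Introduction

Sharing genomic data helps clinicians and researchers, but it exposes the people who contribute the data. A *Beacon* limits this exposure by answering only yes-or-no questions about the presence of alleles. Even so, an attacker who holds a person's genome can combine many such answers into a test of whether that person is in the dataset [6, 7].

One defense is to *flip* some answers, and the natural goal is to flip as few as possible. Venkatesaramani et al. [8] studied this problem under several threat models. The result that they single out as their strongest concerns batch queries, a fixed attack threshold, and a small sequencing error. In that setting, a member is protected as soon as the answer for one of their minor alleles is flipped [8, Theorem 5.2]. We call this the *Beacon-Cover theorem*, since it connects the defense to set cover.

The original proof estimates the *change* in a member's score caused by each flip. It shows that these changes are positive, and then bounds the smallest one by splitting it into two log-odds terms. We instead evaluate the score *after* flipping. The size of the Beacon cancels from the likelihood ratio of a negative answer, so that ratio can be used exactly. The theorem then follows in a few lines, under a weaker condition on the sequencing error. In the same setting, we characterize the sets of flips that protect everyone, which corrects the approximation corollary of [8].

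## 2 Preliminaries

### 2.1 Beacon Services

We use the model of [8]. Let $B$ be the set of $n\ge1$ members of the Beacon, and let $Q$ be a finite set of queried positions. Write $d_{ij}=1$ if member $i$ carries the minor allele at position $j$, and $d_{ij}=0$ otherwise. The true answer to query $j$ is 1 when some member carries that allele. Let $Q_1$ and $Q_0$ be the sets of queries with true answers 1 and 0, with $Q_1\neq\emptyset$, and put
$$P_i=\{j\in Q_1: d_{ij}=1\}.$$
The defender chooses a set $F\subseteq Q_1$ and changes the answers on $F$ from 1 to 0.

### 2.2 The Likelihood Ratio Test

Let $f^j$ be the population frequency of the minor allele at position $j$, and let $\delta$ be the sequencing error rate. As in [8], we assume throughout that
$$0<f^j<\tfrac12,\qquad 0\le\delta<\tfrac14 .$$
Put $D_k^j=(1-f^j)^{2k}$. The likelihood ratio of the released answer to query $j$ is
$$
r_j=\begin{cases}
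\dfrac{1-D_n^j}{1-\delta D_{n-1}^j}, & j\in Q_1\setminus F,\\[3ex]
\dfrac{D_n^j}{\delta D_{n-1}^j}=\dfrac{(1-f^j)^2}{\delta}, & j\in Q_0\cup F.
\end{cases}\tag{1}
$$
The likelihood ratio test (LRT) score of member $i$ is
$$L_i(F)=\log\prod_{j:\,d_{ij}=1}r_j .$$
Logarithms are natural. When $\delta=0$, a positive number divided by $\delta$ is read as $+\infty$.

## 3 Threat Model

We consider *fixed-threshold* attacks in the *batch* setting. The attacker knows the allele frequencies and the genomes of the targets, who may include every member. The attacker fixes a real number $\theta$ in advance, receives the answers to all of $Q$, and declares $i$ to be a member if $L_i(F)<\theta$.

## 4 Privacy and Utility Goals

A set $F$ *protects* member $i$ if $L_i(F)\ge\theta$, and it *guarantees privacy* if it protects every member. The Beacon-Privacy-Problem asks for a smallest such set:
$$\min_{F\subseteq Q_1}|F|\quad\text{subject to}\quad L_i(F)\ge\theta\ \text{ for all } i\in B. \tag{2}$$

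## 5 The Batch Setting

### 5.1 Small Sequencing Error Rates

In the attacker's model, a negative answer at an allele carried by a member can only be a sequencing error. When errors are rare enough, one such answer outweighs all the evidence for membership. This suggests giving every member one.

**Definition 5.1** ([8]). A set $F\subseteq Q_1$ is a *Beacon-Cover* if it meets $P_i$ for every $i\in B$.

To say how rare errors must be, give each query the weight
$$
w_j=\begin{cases}
1-D_n^j, & j\in Q_1,\\[1ex]
\dfrac{D_n^j}{0.25\,D_{n-1}^j}, & j\in Q_0.
\end{cases}
$$
The two constants used in [8] are
$$\eta=\min_{i\in B}\sum_{j\in Q}d_{ij}\log w_j,\qquad D_n=\min_{j\in Q_1}\log\frac{D_n^j}{1-D_n^j}.$$
Equation (1) suggests replacing $e^{D_n}$ by
$$\kappa=\min_{j\in Q_1}\frac{(1-f^j)^2}{1-D_n^j}.$$

**Theorem 5.2.** *Under the assumptions of Section 2, suppose that*
$$\delta\le\frac{1}{1+e^{\theta-\eta-D_n}}, \tag{3}$$
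*or, more generally, that*
$$\delta\le\kappa\,e^{\eta-\theta}. \tag{4}$$
*Then any $F\subseteq Q_1$ protects each member $i$ with $F\cap P_i\ne\emptyset$. In particular, every Beacon-Cover guarantees privacy against the fixed-threshold attack with threshold $\theta$.*

Under condition (3), the last assertion is exactly the theorem of [8]. The complete proof is in Appendix A. Each likelihood ratio is at least its weight, each flip supplies a further factor of $\kappa/\delta$, and we multiply.

Condition (4) can be much weaker than (3). Since $\kappa>1/4$, the ratio of the two upper bounds exceeds $e^{-D_n}/4$, which is at least $\big((1-f^j)^{-2n}-1\big)/4$ for every $j\in Q_1$. For example, the ratio exceeds $10^{176}$ if $n=400$ and some position in $Q_1$ has frequency $0.4$.

The bound (4) is also exact on some instances. Suppose that all frequencies equal $f$ and that each member carries exactly one minor allele. Every Beacon-Cover then gives $e^{L_i(F)}=(1-f)^2/\delta=\kappa e^\eta/\delta$, so it guarantees privacy if and only if (4) holds.

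### 5.2 Greedy Approximation

An approximation guarantee also requires knowing which members *must* be covered. Call member $i$ *exposed* if $L_i(\emptyset)<\theta$, and apply the usual greedy rule to these members.

> **Algorithm 1: Greedy cover of the exposed members.**
> Start with $F=\emptyset$, and let $U$ be the set of exposed members. While $U\neq\emptyset$, choose a query $j\in Q_1$ that lies in $P_i$ for the most $i\in U$, add $j$ to $F$, and remove those members from $U$. Return $F$.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, a set $F\subseteq Q_1$ guarantees privacy if and only if it meets $P_i$ for every exposed member $i$. If Problem (2) is feasible, Algorithm 1 returns a feasible set of size at most $1+\log n$ times the optimum.*

The proof is in Appendix B. When every member is exposed, this gives the guarantee of [8, Corollary 5.4]. That corollary is stated for an algorithm that covers all members, exposed or not, and in that generality it fails.

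To see this, take $n+1$ positions of frequency $1/4$, each with its minor allele carried by exactly one member. Member 1 carries two of these alleles, and every other member carries one. Set $\delta=0$ and $\theta=\log(1-(3/4)^{2n})<0$, so that (3) holds. Before any flips, member 1 has score $2\theta<\theta$ and all others have score $\theta$. One flip therefore guarantees privacy, whereas every Beacon-Cover has at least $n$ elements.

## 6 Related Work

**Attacks on Beacons:** Shringarpure and Bustamante [7] introduced the LRT attack on Beacons. Raisaro et al. [6] developed the version with known allele frequencies that is used here.

**Defenses for Beacons:** Earlier defenses flip answers at random [6], by their discriminative power [10], or through differential privacy [1]. The optimization problem, the notion of a Beacon-Cover, and the theorem under condition (3) are due to Venkatesaramani et al. [8]. Their later work [9] combines flipping with masking.

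**The earlier proof:** The only previous proof that we know is in [8, Appendix C]. Our numbering and comparison refer to the arXiv version, as we have not consulted the journal version. That proof has four steps:

1. It writes the score as the unflipped score plus one increment per flip.
2. It discards all but one increment, using the sign analysis behind [8, Proposition 4.1].
3. It bounds the unflipped score below by $\eta$.
4. It regroups the remaining increment into two log-odds, minimizes them separately, and solves for $\delta$.

We keep the third step, which is our inequality $r_j\ge w_j$. The first and fourth disappear, and the second is reduced to $\kappa>1/4>\delta$. The identity $D_n^j/D_{n-1}^j=(1-f^j)^2$ already appears in [8, 9], where it is used to determine signs. Our observation is that it also supplies the whole estimate for a flipped answer.

**Covering problems:** The logarithmic guarantee for greedy set cover is due to Johnson [2] and Lovász [4], and Appendix B repeats a standard argument for it (see also [5] for the geometric-decrease analysis of greedy algorithms). When $\delta$ is positive but not small, Problem (2) is a covering integer program with multiplicity constraints. Kolliopoulos and Young [3] give a logarithmic approximation for such programs by linear programming. Our proofs do not rely on these results.

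## 7 Discussion and Limitations

The Beacon-Cover theorem follows from the exact likelihood ratio of a negative answer. Using that value shortens the proof and shows that the factor $e^{D_n}$ in the original condition came from the estimate, not from the problem.

The limitations of the model remain. Privacy here means protection from one test, with one fixed threshold, on one batch of queries. We make no claim about adaptive thresholds, online queries, or other attacks. In addition, $e^{\eta-\theta}$ can be very small when members carry many rare alleles, so even condition (4) need not hold at realistic error rates.

## References

[1] H. Cho, S. Simmons, R. Kim, and B. Berger. Privacy-preserving biomedical database queries with optimal privacy-utility trade-offs. *Cell Systems* 10(5), 2020.

[2] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences* 9(3), 1974.

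[3] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences* 71(4), 2005.

[4] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4), 1975.

[5] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14, 1978.

[6] J. L. Raisaro et al. Addressing Beacon re-identification attacks: quantification and mitigation of privacy risks. *Journal of the American Medical Informatics Association* 24(4), 2017.

[7] S. S. Shringarpure and C. D. Bustamante. Privacy risks from genomic data-sharing beacons. *American Journal of Human Genetics* 97(5), 2015.

[8] R. Venkatesaramani, Z. Wan, B. A. Malin, and Y. Vorobeychik. Defending against membership inference attacks on Beacon services. arXiv:2112.13301, 2021. Journal version in *ACM Transactions on Privacy and Security*, 2023.

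[9] R. Venkatesaramani, Z. Wan, B. A. Malin, and Y. Vorobeychik. Enabling tradeoffs in privacy and utility in genomic data Beacons and summary statistics. *Genome Research* 33(7), 2023. arXiv:2302.01763.

[10] Z. Wan, Y. Vorobeychik, M. Kantarcioglu, and B. Malin. Controlling the signal: practical privacy protection of genomic data sharing through Beacon services. *BMC Medical Genomics* 10(Suppl 2), 2017.

## Appendix

### A Proof of Theorem 5.2

Since $(1-f^j)^2$ exceeds $1/4$ and is at least $D_n^j$, we have $\kappa>1/4>\delta$ and $\kappa\ge e^{D_n}$. Hence (3) gives $\delta\le e^{D_n+\eta-\theta}\le\kappa e^{\eta-\theta}$, and we may assume (4).

If $j\notin F$, then $r_j\ge w_j$, because $w_j$ is obtained from the fraction in (1) by enlarging its denominator. If $j\in F$, then $r_j=(1-f^j)^2/\delta\ge(\kappa/\delta)\,w_j$ by the definition of $\kappa$. For a member $i$ with $F\cap P_i\neq\emptyset$, multiplying over all $j$ with $d_{ij}=1$ gives
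$$e^{L_i(F)}\ \ge\ e^{\eta}\left(\frac{\kappa}{\delta}\right)^{|F\cap P_i|}\ \ge\ e^{\eta}\,\frac{\kappa}{\delta}\ \ge\ e^{\theta}. \qquad\blacksquare$$

### B Proof of Corollary 5.3

If $F$ meets $P_i$, then $i$ is protected by Theorem 5.2. Otherwise $L_i(F)=L_i(\emptyset)$, so $i$ is protected exactly when $i$ is not exposed. This proves the first assertion.

Let $F^*$ be an optimal solution, of size $k$. If $k=0$, nobody is exposed and the algorithm flips nothing. Suppose that $k\ge1$. At every stage $F^*$ meets $P_i$ for each $i\in U$, so one of its queries covers at least $|U|/k$ of these members. The greedy choice covers at least as many. After $t$ flips we therefore have
$$|U|\le n(1-1/k)^t\le ne^{-t/k}.$$
Another flip is made only if $|U|\ge1$, which forces $t\le k\log n$. The algorithm thus stops after at most $1+k\log n\le(1+\log n)k$ flips, and its output guarantees privacy by the first assertion. $\blacksquare$
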